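# Strategy Proof Location of One Facility at Minimum Total Distance: A Classification of Finite-Dimensional Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the finite-dimensional normed spaces in which, for every number of agents, a strategy proof mechanism can locate a single facility at minimum total distance. They are exactly the Manhattan sums of spaces from three families: Chebyshev spaces, budget spaces and tropical spaces. In each of these, the optimum with lexicographic tie-breaking is anonymous, Pareto optimal and strategy proof. In particular, the best approximation ratio for Chebyshev distances is 1 in every dimension, whereas the ratio of the coordinate-wise median approaches 3. In every other finite-dimensional normed space there is an $\alpha>1$ such that, with sufficiently many agents, no strategy proof mechanism $\alpha$-approximates the optimal total distance, even with randomization. If we also require that no coalition can make all its members strictly better off, only the Chebyshev spaces remain.

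## 1 Introduction

Many collective decisions amount to choosing a point close to the points that the agents prefer. The point might be the site of a depot, a division of a budget, or a timetable. The appropriate distance depends on the application. A van in a street grid covers Manhattan distance. A crane that moves along all its axes at once takes time proportional to Chebyshev distance. Since agents may lie about their locations, we want a strategy proof mechanism, and we want its total distance from the agents to be small.

On the line these goals do not conflict, as the median is both optimal and strategy proof (Moulin 1980; Procaccia and Tennenholtz 2013). Walsh (2020) compared two extensions to higher dimensions. With Manhattan distances, the coordinate-wise median remains optimal. With Euclidean distances, he proved that the ratio of deterministic strategy proof mechanisms is bounded away from 1. This contrast raises a basic question. Which geometries allow exact optimality, and which force us to approximate?

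We answer this question for all finite-dimensional norms. Besides Manhattan space, one positive example was known from budget aggregation (Lindner, Nehring, and Puppe 2008; Goel et al. 2019; Freeman et al. 2021). We find two further infinite families, the Chebyshev and the tropical spaces. We then prove that sums of these examples exhaust the possibilities. The impossibility for all remaining norms assumes neither anonymity nor continuity. It covers randomized mechanisms, and mechanisms that only become optimal as the number of agents grows.

## 2 Formal Background

Let $V$ be a real vector space of finite dimension $d\ge1$ with norm $N$. There are $n$ agents at locations $x_1,\dots,x_n\in V$. A facility at $p\in V$ costs an agent at $x$ the distance $D_x(p)=N(p-x)$. The *total distance* is $\sum_iD_{x_i}(p)$.

A mechanism maps the reported locations to a point of $V$, or to a probability distribution on $V$ if it is randomized. In the latter case all distances are expectations. A mechanism is:

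- *anonymous* if its output does not depend on the order of the reports;
- *Pareto optimal* if no other location is as good for every agent and better for one;
- *strategy proof* if no agent can reduce their distance by mis-reporting;
- *group strategy proof* if no nonempty set of agents can mis-report so that every member's distance strictly decreases.

It *$\alpha$-approximates* the optimal total distance if its total distance is always at most $\alpha$ times the minimum.

The mechanism **LexOpt** fixes a basis of $V$ and returns the lexicographically smallest minimizer of the total reported distance. This exists because the minimizers form a nonempty compact set. LexOpt is anonymous and Pareto optimal under any norm.

For each dimension $k\ge1$ we consider three spaces.

| Space | Points | Norm |
|---|---|---|
| Chebyshev | $\mathbb R^k$ | $\max_i\lvert x_i\rvert$ |
| Budget | $x\in\mathbb R^{k+1}$ with $\sum_ix_i=0$ | $\frac12\sum_i\lvert x_i\rvert$ |
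| Tropical | $\mathbb R^{k+1}$ modulo constant vectors | $\max_ix_i-\min_ix_i$ |

Budget distance is the amount of money moved between projects. Tropical distance is, for two timetables, the largest change in the time between two events. The *Manhattan sum* of normed spaces $V_1,\dots,V_r$ is their direct sum with norm $\sum_jN_j(v_j)$. Manhattan space is a Manhattan sum of lines.

Write $K$ for the unit ball of $V$ and $P$ for the unit ball of the dual space. Suppose that these are polytopes. Let $G$ be the set of vertices of $P$, so $N(x)=\max_{g\in G}g(x)$. Let $E$ be the set of differences $g-g'$ of adjacent vertices of $P$. This set spans the dual space. We use the following terms.

- A *flat* is $V$ or an intersection of kernels of members of $E$.
- A *circuit* is a vector of norm 1 that spans a flat.
- A *chamber* is one of the closed full-dimensional cones into which the kernels of $E$ divide $V$.
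- Vectors $u,v$ are *conformal* if $e(u)e(v)\ge0$ for all $e\in E$.

A face of $K$ always means a nonempty proper face. We need three elementary facts.

**(P1)** Each chamber is generated by circuits, and $N$ is linear on it. Pairwise conformal vectors all lie in any chamber that contains their sum. Hence $N$ is additive on them.

**(P2)** The cone over the facet $\{g=1\}$ of $K$ is defined by the inequalities $g-g'\ge0$, for the neighbours $g'$ of $g$. Hence every face of $K$ spans a flat. In particular, the vertices of $K$ are circuits, and $K$ is the convex hull of the circuits.

**(P3)** The dual ball of a nonzero flat $L$ is the image of $P$ under restriction to $L$. Its vertices are therefore restrictions of members of $G$, and its edges are parallel to restrictions of members of $E$. Hence the circuits of $L$ are circuits of $V$.

We call $V$ **three-level** if $K$ is a polytope and
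$$g(c)\in\{-1,0,1\}\quad\text{for every }g\in G\text{ and every circuit }c.$$
This means that, when the facility moves along a circuit, each agent gains at full rate, loses at full rate, or is indifferent. By (P3), nonzero flats of a three-level space are three-level.

## 3 One Facility in Normed Space

Our main result is the following dichotomy.

**Theorem 1.** *Let $V$ be a finite-dimensional real normed space.*

1. *If $V$ is linearly isometric to a Manhattan sum of Chebyshev, budget and tropical spaces, then LexOpt is strategy proof for every number of agents.*
2. *Otherwise there are $\alpha>1$ and $n_0$, depending on $V$, such that with $n\ge n_0$ agents no deterministic or randomized strategy proof mechanism $\alpha$-approximates the optimal total distance.*

Up to linear maps, the unit balls in the first case are the square and the regular hexagon when $d=2$. When $d=3$ they are the octahedron, the hexagonal bipyramid, the cube, the cuboctahedron and the rhombic dodecahedron. Among the $\ell_p$ norms with $d\ge2$, the first case holds exactly for $p=1$ and $p=\infty$.

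The threshold $n_0$ cannot be chosen independently of the norm. Take an odd $n$ and the norm $\|x\|_1+\eta\|x\|_2$ with $0<\eta<1/n$ and $d\ge2$. The coordinate-wise median is strategy proof for this norm. Moving away from it by $v$ increases the total distance by at least $\|v\|_1-n\eta\|v\|_2\ge0$. It is therefore optimal for this $n$, although the unit ball is not a polytope.

Theorem 1 follows from the next three sections. LexOpt is strategy proof in three-level spaces (Theorem 2). The lower bound holds in all other spaces (Theorem 3). The three-level spaces are the stated Manhattan sums (Theorem 4).

## 4 Optimal Mechanisms

We decompose a profitable change of outcome into conformal circuits, and then exchange a small step between the two outcomes. Conformal decompositions and exchange inequalities are classical tools in optimization (Rockafellar 1969; Murota 2003).

**Lemma 1.** *If $K$ is a polytope and $u,v$ are conformal, then for every $w$,*
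$$N(w+u)+N(w+v)\le N(w)+N(w+u+v).$$

**Proof:** For almost every $w$, the segment from $w$ to $w+v$ crosses the kernels of $E$ transversally and one at a time. On crossing the kernel of $e$, the gradient of $N$ changes by some multiple $\lambda e$. Convexity gives $\lambda e(v)\ge0$. Since $e(v)\ne0$, conformality gives $\lambda e(u)\ge0$. So the Lipschitz function $w\mapsto N(w+v)-N(w)$ has a nonnegative derivative in direction $u$ almost everywhere. It is therefore nondecreasing in that direction. ⋄

The same inequality holds with $N$ replaced by any sum of distance functions $D_x$.

**Theorem 2.** *In a three-level space, LexOpt is strategy proof for every number of agents.*

**Proof:** Suppose an agent at $x$ reports $x'$ and moves the facility from $p$ to $q$, with $D_x(q)<D_x(p)$. By (P1), $q-p=\sum_j\lambda_jc_j$, where the $\lambda_j$ are positive and the $c_j$ are circuits in one chamber. Repeated use of Lemma 1 gives
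$$\sum_j\big(D_x(p+\lambda_jc_j)-D_x(p)\big)\le D_x(q)-D_x(p)<0.$$
Choose a negative term and put $c=c_j$. By convexity, the one-sided derivative of $D_x$ at $p$ in direction $c$ is negative. It equals $g(c)$ for some $g\in G$, so it is $-1$. Thus, for some $t\in(0,\lambda_j]$,
$$D_x(p+tc)=D_x(p)-t.$$
The triangle inequality gives
$$D_{x'}(q-tc)\le D_{x'}(q)+t.$$
Let $S$ be the total distance to the reports of the other agents. The vectors $tc$ and $q-p-tc$ are conformal, so Lemma 1 gives
$$S(p+tc)+S(q-tc)\le S(p)+S(q).$$
Adding the three relations yields
$$(S+D_x)(p+tc)+(S+D_{x'})(q-tc)\le(S+D_x)(p)+(S+D_{x'})(q).$$
Both terms on the right are minima. Hence $p+tc$ is optimal for the sincere report, and $q-tc$ is optimal for the mis-report. LexOpt chose $p$ over $p+tc$, so $c$ is lexicographically positive. It chose $q$ over $q-tc$, so $-c$ is lexicographically positive too. This is a contradiction. ⋄

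For an explicitly given Manhattan sum of our three families, LexOpt can be computed with $d+1$ linear programs of polynomial size.

## 5 Welfare Bounds

Now let $N$ be an arbitrary norm. Say that *optimality can be approached* in $V$ if there is a sequence of randomized strategy proof mechanisms whose numbers of agents tend to infinity and whose approximation ratios tend to 1. We show that this forces $V$ to be three-level.

We study a small group of agents within a large, smoothly distributed population. El-Mhamdi et al. (2023) used this approach for the Euclidean geometric median, and showed that the incentive to lie is governed by the Hessian of the population's total distance. We let this Hessian vary and use it to constrain the norm.

Identify $V$ and its dual with $\mathbb R^d$. For a smooth, even, nonnegative function $\varphi$ of compact support, define
$$T_\varphi(p)=\int N(p-w)\varphi(w)\,dw.$$
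This function is smooth, even and convex. Its Hessian at 0 is the positive semidefinite matrix $H_\varphi=\int N(w)\nabla^2\varphi(w)\,dw$. The matrices $H_\varphi$ form a convex cone $\mathcal H$.

We first note that
$$u^{\top}Hv=0\ \text{ for all }H\in\mathcal H\quad\Longrightarrow\quad N(u+tv)=N(u)+|t|N(v)\ \text{ for all }t.\tag{1}$$
Indeed, the hypothesis says that the distribution $\partial_u\partial_vN$ vanishes on nonnegative even test functions. These span the even test functions, and the distribution is even, so it is zero. Mollifying $N$, integrating over the parallelogram spanned by $u$ and $tv$, and passing to the limit gives (1).

Taking $u=v$ and $t=-1$ shows that the matrices in $\mathcal H$ have no common nonzero null vector. Some finite sum of them is therefore positive definite. Fix a positive definite $H_0\in\mathcal H$.

**Lemma 2.** *Suppose optimality can be approached in $V$. Let $H\in\mathcal H$ be positive definite, and let $g$ lie in the closure of the set of extreme points of $P$. Then*
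$$g^{\top}H^{-1}g'\le g^{\top}H^{-1}g\quad\text{for all }g'\in P.\tag{2}$$
*Equivalently, $N(H^{-1}g)=g^{\top}H^{-1}g$.*

**Proof:** Every extreme point of a compact convex set is a limit of exposed points (Straszewicz's theorem; see Rockafellar 1970). So if (2) fails, it fails for some exposed points $g,g'$ of $P$. These are the gradients of $N$ at points $a,b$ where $N$ is differentiable. Rescale so that $H=H_\varphi$ with $\int\varphi=1$.

For $\varepsilon>0$, put $T_a=T_\varphi+\varepsilon D_a$ and $T_b=T_\varphi+\varepsilon D_b$. The function $T_\varphi$ has its unique minimum at 0 and is strictly convex nearby. So for small $\varepsilon$, the functions $T_a,T_b$ have unique minimizers $p_a,p_b$, which tend to 0 with $\varepsilon$. The optimality condition is $\nabla T_\varphi(p_a)\in\varepsilon\,\partial N(a-p_a)$, and these subgradients tend to $g$. The same argument applies to $b$, so
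$$p_a=\varepsilon H^{-1}g+o(\varepsilon),\qquad p_b=\varepsilon H^{-1}g'+o(\varepsilon).$$
Consequently
$$D_a(p_a)-D_a(p_b)=\varepsilon\,g^{\top}H^{-1}(g'-g)+o(\varepsilon).$$
Fix an $\varepsilon$ small enough that this is positive.

Consider our sequence of mechanisms. With $n$ agents, put $m=\lfloor\varepsilon n/(1+\varepsilon)\rfloor$ of them at $a$. Place the others in the support of $\varphi$ so that their empirical distribution converges to the density $\varphi$. The functions $w\mapsto N(p-w)$ are uniformly Lipschitz, and $T_a$ is bounded away from zero. Hence the total distance divided by $n-m$ is $(1+o(1))T_a(p)$, uniformly in $p$.

The random output $Z_n$ thus satisfies $\mathbb E\,T_a(Z_n)\to T_a(p_a)$. By convexity and uniqueness of the minimizer, for each $\eta>0$ there is a $\kappa>0$ such that
$$T_a(p)-T_a(p_a)\ge\kappa N(p-p_a)\quad\text{whenever }N(p-p_a)\ge\eta.$$
It follows that $\mathbb E\,N(Z_n-p_a)\to0$. If the $m$ agents all report $b$ instead, the output converges in the same sense to $p_b$.

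For large $n$, this joint change reduces the expected distance of the facility from $a$. Make the changes one agent at a time. Some step reduces the expected distance from $a$, and the agent making that step gains by mis-reporting. This contradicts strategy proofness. ⋄

**Lemma 3.** *If optimality can be approached in $V$, then $P$ and $K$ are polytopes.*

**Proof:** Suppose $P$ has infinitely many extreme points. By compactness we can choose extreme points
$$g_k=g+\varepsilon_kh+o(\varepsilon_k),\qquad\varepsilon_k\downarrow0,\quad h\ne0.$$
For any positive definite $H\in\mathcal H$, Lemma 2 gives
$$g^{\top}H^{-1}(g_k-g)\le0\le g_k^{\top}H^{-1}(g_k-g).$$
Dividing by $\varepsilon_k$ and taking limits gives $g^{\top}H^{-1}h=0$.

Put $u=H_0^{-1}g$ and $v=H_0^{-1}h$. For any $H\in\mathcal H$, we have $g^{\top}(H_0+tH)^{-1}h=0$ for all $t\ge0$. Differentiating at $t=0$ gives $u^{\top}Hv=0$. So (1) yields
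$$N(H_0^{-1}g_k)=N(u)+\varepsilon_kN(v)+o(\varepsilon_k).$$
On the other hand, Lemma 2 and $g^{\top}H_0^{-1}h=0$ yield
$$N(H_0^{-1}g_k)=g_k^{\top}H_0^{-1}g_k=g^{\top}H_0^{-1}g+o(\varepsilon_k)=N(u)+o(\varepsilon_k).$$
Hence $N(v)=0$, contradicting $h\ne0$. ⋄

**Theorem 3.** *If $V$ is not three-level, there are $\alpha>1$ and $n_0$ such that with $n\ge n_0$ agents no randomized strategy proof mechanism $\alpha$-approximates the optimal total distance.*

**Proof:** The line is three-level, so $d\ge2$. If no such $\alpha$ and $n_0$ exist, optimality can be approached. By Lemma 3, $K$ is a polytope.

Let $e=g-g'$ for adjacent $g,g'\in G$. Take $w$ in the relative interior of the intersection of the two corresponding facets of $K$. Near $w$ we have $N=g'+\max(e,0)$. A function $\varphi$ supported near $\pm w$ and positive at $\pm w$ therefore has $H_\varphi$ equal to a positive multiple of $ee^{\top}$. Thus $ee^{\top}\in\mathcal H$ for all $e\in E$.

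Suppose $A,B$ are positive semidefinite, and $c_1,\dots,c_r$ is a basis of $\ker B$ that is orthonormal with respect to $A$. Block inversion shows that
$$(A+tB)^{-1}\longrightarrow\sum_jc_jc_j^{\top}\quad\text{as }t\to\infty.\tag{3}$$
Given a circuit $c$, take $A=H_0$ and $B=\sum_{e(c)=0}ee^{\top}$. The kernel of $B$ is spanned by $c$, so the limit in (3) is a positive multiple of $cc^{\top}$. Inequality (2) becomes $g(c)g'(c)\le g(c)^2$ for all $g\in G$ and $g'\in P$. We can choose $g'(c)$ to be either $1$ or $-1$, so $|g(c)|\le g(c)^2$. As $|g(c)|\le1$, this gives $g(c)\in\{-1,0,1\}$. Hence $V$ is three-level, a contradiction. ⋄

Walsh's Euclidean bound uses just four agents and gives an explicit constant. Theorem 3 gives no explicit constant, but it covers randomized mechanisms and every norm to which Theorem 2 does not apply.

## 6 Three-Level Spaces

It remains to identify the three-level spaces. One direction is a direct check.

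**Lemma 4.** *Every Manhattan sum of Chebyshev, budget and tropical spaces is three-level.*

**Proof:** In dimension one there is nothing to check, so consider the three families in dimension at least two.

In Chebyshev space, $G$ consists of the functionals $\pm x_i$, and the kernels of $E$ have the form $x_i=\pm x_j$. The nonzero coordinates of a circuit all have the same absolute value. Otherwise we could rescale those of one absolute value without leaving its flat. So every coordinate of a circuit is $0$ or $\pm1$.

In budget space, members of $G$ have the form $\sum_{i\in I}x_i$, and the kernels have the form $x_i=0$. A circuit has exactly two nonzero coordinates, $1$ and $-1$.

In tropical space, members of $G$ have the form $x_i-x_j$, and the kernels have the form $x_i=x_j$. The coordinates of a circuit take exactly two values, so it is a 0/1 vector modulo constants.

In all three cases $g(c)\in\{-1,0,1\}$. Finally, the dual ball of a Manhattan sum is the product of the dual balls. Its set $E$ is the union of those of the summands, so each circuit is a circuit of one summand. ⋄

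For the rest of this section, $V$ is three-level.

### 6.1 Faces

Let $F$ be a face of $K$. We identify linear functionals on its span with affine functions on $F$. The main geometric restriction is this:
$$\text{a point of the affine hull of }F\text{ that spans a flat is a circuit and lies in }F.\tag{4}$$
To see it, take $g\in G$ equal to 1 on $F$. If $w$ is such a point, then $g(w/N(w))=1/N(w)$ must equal 1. So $w\in K$, and hence $w\in F$.

The *join* of two polytopes is their convex hull when they lie in affinely independent subspaces. Products and shapes of polytopes are understood up to affine equivalence. For instance, a square means any parallelogram.

We use two results on Crapo's beta invariant $\beta$ of a matroid.

- Take affine hyperplanes whose normals span the space. Let $M$ be the matroid of their defining affine functions together with the constant function 1. Then the number of bounded regions is $\beta(M)$ (Zaslavsky 1975).
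- The invariant is a nonnegative integer. It satisfies $\beta(M)=\beta(M\setminus f)+\beta(M/f)$ if $f$ is neither a loop nor a coloop. A matroid with at least two elements has $\beta=0$ exactly when it is disconnected (Crapo 1967).

Here a finite family of nonzero vectors is *disconnected* if it splits into two nonempty parts whose spans meet only in 0.

**Lemma 5.** *Every face $F$ of $K$ of positive dimension is a join or a product of two faces of smaller dimension.*

**Proof:** Consider the arrangement of the facet hyperplanes of $F$ in its affine hull. By (P2), each vertex of this arrangement spans a flat. By (4), it lies in $F$. Hence $F$ is the only bounded region, and the associated matroid has $\beta(M)=1$.

The facet functions span all affine functions, so the constant 1 is neither a loop nor a coloop. Thus $M\setminus1$ or $M/1$ is disconnected. In the first case, the facet functions split into two classes with complementary spans. The cone over $F$ is then a direct sum of two cones, so $F$ is a join. In the second case, their linear parts split in this way, so $F$ is a product. ⋄

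By induction on this decomposition, each facet of $F$ is the zero set of a unique affine function $y$ that takes exactly the values 0 and 1 on the vertices of $F$. We call $y$ a *side* of $F$.

The face $F$ is a facet of the unit ball of its span, and corresponds to the vertex 1 of the dual ball of that span. The neighbours of this vertex are the functions $1-\delta_yy$, one for each side $y$. Their values at vertices lie in $\{-1,0,1\}$, so $\delta_y\in\{1,2\}$.

When working on $F$, we say that a function is *in $G$* if it is the restriction of a member of $G$. It is *in $E$* if it is a nonzero multiple of the restriction of a member of $E$. By (P3), each side $y$ is in $E$, and $1-\delta_yy$ is in $G$.

**Lemma 6.** *Let $y,z$ be sides of $F$ whose facets meet in codimension two. Suppose some vertex of $F$ has $y=z=1$. Then $\delta_yy-\delta_zz$ is in $E$, or $1-y-z$ is in $G$.*

**Proof:** Work in the span of $F$. The face $y=z=0$ corresponds to a two-dimensional face of the dual ball. This polygon has the vertex 1, with neighbours $1-\delta_yy$ and $1-\delta_zz$. If it is a triangle, its third edge gives the first alternative.

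Otherwise it has a further vertex $1-\lambda y-\mu z$ with $\lambda,\mu>0$. There are vertices of $F$ at which $(y,z)$ equals $(1,0)$, $(0,1)$ and $(1,1)$. Evaluating there shows that $\lambda,\mu$ are integers with $\lambda+\mu\le2$. So $\lambda=\mu=1$. ⋄

### 6.2 Connected Spaces

Suppose $E$ is disconnected, with parts $E_1,E_2$. Then $V$ is the direct sum of two nonzero flats, the common kernel of $E_1$ and the common kernel of $E_2$. Every vector in one is conformal with every vector in the other. By (P1), $V$ is their Manhattan sum.

We may therefore concentrate on connected $E$. We need a form of a standard property of connected matroids (Lehman 1964), and include a proof.

**Lemma 7.** *Let $E$ be any connected finite set of nonzero functionals spanning the dual of a space $W$, and let $e\in E$. Every one-dimensional flat in $\ker e$ lies in a two-dimensional flat that contains two distinct one-dimensional flats outside $\ker e$. Consequently, the one-dimensional flats outside $\ker e$ span $W$.*

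**Proof:** The one-dimensional flats span $W$, so the first claim implies the second. We use induction on $\dim W$, dimension one being trivial.

Let $c$ span a one-dimensional flat with $e(c)=0$, and put $Z=\{h\in E:h(c)=0\}$. Let $Z_1$ be the connected component of $e$ in $Z$. Put $Z_2=Z\setminus Z_1$, and let $U$ be the common kernel of $Z_2$. The ranks of $Z_1$ and $Z_2$ add up to $\dim W-1$, and $Z_1$ is a connected spanning set of functionals on $U/\mathbb Rc$. By induction, $U$ is spanned by two-dimensional flats $L$ that contain $c$ and are not contained in $\ker e$.

Scale the members of $E\setminus Z$ to equal 1 at $c$. If two of them differ on such an $L$, their kernels in $L$ are the required flats. Otherwise they all agree on $U$, so their differences lie in the span of $Z_2$. Then
$$\operatorname{rank}(E\setminus Z_1)\le\operatorname{rank}Z_2+1=\dim W-\operatorname{rank}Z_1,$$
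which contradicts connectedness. ⋄

In a three-level space, members of $E$ take values in $\{0,\pm1,\pm2\}$ on circuits. There are two cases, according to whether every member attains the value 2.

### 6.3 Chebyshev Distances

**Lemma 8.** *Suppose $d\ge2$, the set $E$ is connected, and every member of $E$ takes the value 2 on some circuit. Then $V$ is a Chebyshev space.*

**Proof:** Let $g,g'\in G$ be adjacent. The maximum of $g-g'$ on $K$ is 2, so some vertex of $K$ has $g=1$ and $g'=-1$. On the facet $\{g=1\}$ we therefore have $g'=1-2y$ for a side $y$. Using central symmetry, $g'$ is nonzero at every vertex of $K$ at which $g$ is nonzero. The graph of $P$ is connected, so every member of $G$ equals $\pm1$ at every vertex of $K$.

Thus $K=\operatorname{conv}(F\cup-F)$ for any facet $F$. If $F$ were a join, $V$ would be the Manhattan sum of the spans of its two parts, and $E$ would be disconnected. By Lemma 5, $F$ is therefore a product of at least two factors, each of which is a join.

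Suppose a factor has dimension at least two. Being a join, it has a triangular face. So $F$ has a face that is a triangular prism, with sides $y_1,y_2,y_3,z,1-z$, where $y_1+y_2+y_3=1$. No member of $G$ vanishes at a vertex. Hence every side of the prism has $\delta=2$, and no function $1-y_i-z$ is in $G$. By Lemma 6, all three functions $y_i-z$ are in $E$. Their common zero $y_1=y_2=y_3=z=\frac13$ is then a circuit. But $1-2z$ is in $G$ and equals $\frac13$ there, a contradiction.

So every factor is a segment and $F$ is a cube. Then $-F$ is a translate of $F$, and $K$ is a cube as well. ⋄

### 6.4 Budget and Tropical Distances

**Lemma 9.** *Suppose $d\ge2$, the set $E$ is connected, and some $e\in E$ takes only the values $0,\pm1$ on circuits. Then $V$ is a budget space or a tropical space.*

**Proof:** The face $F=\{x\in K:e(x)=1\}$ contains every circuit on which $e$ is positive. By Lemma 7, it is a facet. We determine $F$ and then recover $K$ from it.

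*Step 1: Every edge of $F$ has length 1.* Let $[a,b]$ be an edge. Its span is a flat, and meets $\ker e$ in the line through $a-b$. So $(a-b)/N(a-b)$ is a circuit. Every member of $G$ therefore changes along the edge by $0$ or $\pm N(a-b)$. In particular, every side $y$ that varies along the edge has $\delta_y=N(a-b)$. So each edge has length 1 or 2.

Suppose all edges have length 2. Each $g\in G$ then has constant parity on the vertices of $F$. This parity is odd, since $F$ spans $V$ and $g\ne0$. But $e$ is a difference of two members of $G$ and equals 1 on $F$. This is impossible.

Suppose both lengths occur. Let $U_i$ be spanned by the directions of the edges of length $i$. Sides with $\delta=1$ are constant along $U_2$, and sides with $\delta=2$ are constant along $U_1$. Thus $U_1\cap U_2=\{0\}$, and $F$ is a product with one factor for each length. Take sides $y,z$ with $\delta_y=2$ and $\delta_z=1$. They belong to different factors, so Lemma 6 applies. The function $1-y-z$ changes by 1 along an edge of length 2, so it is not in $G$. Hence $2y-z$ is in $E$. Now take an edge on which $y=1$ and $z$ varies. On its line, $2y-z$ vanishes at the point with $z=2$. This point spans a flat and lies outside $F$, contradicting (4).

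So all edges have length 1. It follows that $\delta=1$ for every side of $F$ and of its faces.

*Step 2: The circuits.* Since $1-y$ is in $G$ for every side $y$, a circuit in $F$ gives every side the value 0 or 1. It is therefore a vertex of $F$. By Lemma 7, a circuit in $\ker e$ has the form $(a-b)/N(a-b)$, where $a,b$ are distinct vertices of $F$ that span a flat. Some function $1-y$ differs by exactly 1 between $a$ and $b$, which forces $N(a-b)=1$. Conversely, every such pair gives a circuit. We have shown:

> (C) The circuits are the vertices of $F$, their negatives, and the differences of two distinct vertices of $F$ that span a flat.

By (4) and (C), a member of $E$ that varies along an edge of $F$ vanishes at one of its endpoints. If it varies in both directions of a square face, it therefore vanishes on a diagonal. We then say that this diagonal is *cut*.

A diagonal is cut exactly when its endpoints span a flat. By (C), a cut diagonal has length 1. No square has both diagonals cut, because its centre would then be a circuit.

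*Step 3: $F$ is a product of simplices.* Suppose $F$ has a face that is a square pyramid. Let $y$ be the side of one triangular facet, and $z,z'$ the sides of the two adjacent triangular facets. The function $1-y-z$ equals 1 at the apex and $-1$ at a vertex of the base. These points are joined by an edge of length 1, so the function is not in $G$. By Lemma 6, $y-z$ is in $E$. The same holds for $y-z'$. These two functions cut both diagonals of the base, which is impossible.

Now apply Lemma 5 inductively. If a face of $F$ is a join of two products of simplices, neither part has a square face, as this would give a square pyramid. So both parts are simplices, and so is their join. Hence every face of $F$, including $F$, is a product of simplices.

*Step 4: No square in a triangular prism face of $F$ has a cut diagonal.* Let the sides of the prism be $y_1,y_2,y_3,z_1,z_2$, with $y_1+y_2+y_3=z_1+z_2=1$. If the diagonal $y_i=z_j$ of a square is cut, then $1-y_i-z_j$ changes by 2 along a segment of length 1. This function is not in $G$, so by Lemma 6, $y_i-z_j$ is in $E$ on the whole prism.

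Suppose the diagonal $y_1=z_1$ of the square $y_3=0$ is cut. This diagonal is also given by $y_2=z_2$. Hence $y_1-z_1$ and $y_2-z_2$ are in $E$. In the square $y_2=0$, the function $y_1-z_1$ cuts the diagonal $y_3=z_2$. Hence $y_3-z_2$ is in $E$. But now $y_2-z_2$ and $y_3-z_2$ cut both diagonals of the square $y_1=0$, a contradiction.

*Step 5: Every square in a three-dimensional cube face of $F$ has a cut diagonal.* Let $u_1,u_2,u_3$ be the edge vectors of the cube. Say that two vectors *clash* if they are not conformal. By Step 2, $u_i$ and $u_j$ clash exactly when the diagonals in direction $u_i+u_j$ are cut. So $u_i$ cannot clash with both $u_j$ and $-u_j$.

Each of the eight vectors $\pm u_1\pm u_2\pm u_3$ is a difference of two points of $K$, so its norm is at most 2. By (P1), each of the eight signed triples contains a clashing pair, since otherwise its sum would have norm 3. One pair of indices accounts for at most four sign choices, and two pairs together for at most six. So all three pairs have a cut diagonal. Moreover, if $u_1$ clashes with $u_2$ and $u_3$, the triple $-u_1,u_2,u_3$ shows that $u_2$ clashes with $u_3$.

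*Step 6: Recovering $K$.* Suppose first that no diagonal is cut. By Step 5, $F$ has at most two factors of positive dimension. Write it as a product of two simplices, one possibly a point. Extend their barycentric coordinates $y_0,\dots,y_r$ and $z_0,\dots,z_s$ linearly to $V$. The map
$$x\mapsto(y_0,\dots,y_r,-z_0,\dots,-z_s)$$
identifies $V$ with the vectors of sum zero in $\mathbb R^{d+1}$. Any two vertices of $F$ are adjacent or are opposite corners of a square. By (C), the circuits are therefore exactly the vectors with one entry 1, one entry $-1$, and all other entries 0. Their convex hull is the unit ball of budget space.

Suppose instead that some diagonal is cut. If $F$ has two factors, Step 4 shows that $F$ is a square. If it has at least three, every square lies in a three-dimensional cube face, so Steps 4 and 5 show that every factor is a segment. In both cases $F$ is a cube, of dimension $k=d-1\ge2$.

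By Step 5, we can orient its edge vectors $u_1,\dots,u_k$ so that every pair clashes. Let $y_i$ be the side that increases along $u_i$. Step 2 now determines $E$ up to scaling:

- A member that is constant on $F$ is a multiple of $e$.
- A member that varies only along $u_i$ is a multiple of $y_i$ or $e-y_i$.
- A member that varies along $u_i$ and $u_j$ vanishes on the diagonal $y_i=y_j$ of every square in these directions. It is thus a multiple of $y_i-y_j$.

All of these occur. The map $x\mapsto(0,y_1,\dots,y_k,e)$ identifies $V$ with $\mathbb R^{d+1}$ modulo constants. The kernels of $E$ become all the hyperplanes on which two coordinates agree. So the one-dimensional flats are spanned by the nonconstant 0/1 vectors. On each such vector, $e$ or some $e-y_i$ equals $\pm1$. These functionals belong to $G$, so the vector has norm 1. Hence $K$ is the convex hull of these vectors, which is the unit ball of tropical space. ⋄

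**Theorem 4.** *A finite-dimensional normed space is three-level if and only if it is linearly isometric to a Manhattan sum of Chebyshev, budget and tropical spaces.*

**Proof:** Lemma 4 gives one direction. For the other, use induction on the dimension. The line is a Chebyshev space. If $E$ is disconnected, the space is a Manhattan sum of two smaller three-level spaces. If $E$ is connected and $d\ge2$, Lemma 8 or Lemma 9 applies. ⋄

This completes the proof of Theorem 1.

## 7 Coalitions

On the line, the median is also group strategy proof. In strictly convex spaces of dimension at least two, deterministic, unanimous and group strategy proof mechanisms are dictatorial (Tang, Yu, and Zhao 2020). Our classification shows which norms behave like the line.

**Theorem 5.** *In Chebyshev space, LexOpt is group strategy proof for every number of agents. In a finite-dimensional normed space that is not linearly isometric to a Chebyshev space, there are $\alpha>1$ and $n_0$ such that with $n\ge n_0$ agents no randomized group strategy proof mechanism $\alpha$-approximates the optimal total distance.*

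**Proof:** In Chebyshev space, suppose a coalition moves the facility from $p$ to $q$ and every member gains. Let $c$ be the vector of signs of $q-p$. Consider a member at $x$. In each coordinate $i$ attaining $N(x-p)$, the sign $c_i$ agrees with that of $x_i-p_i$. So $D_x(p+tc)=D_x(p)-t$ for small $t>0$. For small $t$, the vectors $tc$ and $q-p-tc$ have the same sign vector. If a functional $\pm x_i\pm x_j$ is positive on $c$, it is positive on every vector with these signs, so the two vectors are conformal. The exchange in the proof of Theorem 2, summed over the members, now gives the same contradiction.

For the second claim, Theorem 1 lets us assume that $V$ is one of our Manhattan sums. Suppose there are group strategy proof mechanisms with $n\to\infty$ and ratios tending to 1. Repeat the proof of Lemma 2 with $r$ equal groups, at points where $N$ has gradients $g_1,\dots,g_r\in G$. Let all of them report a point where the gradient is $g'\in G$. Group $i$ gains
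$$\varepsilon\,g_i^{\top}H^{-1}\sum_j(g'-g_j)+o(\varepsilon).$$
It suffices to make the leading terms of all these gains positive.

If there is a budget or tropical summand of dimension at least two, an edge of its unit ball spans a flat $L$ with a hexagonal unit ball. Take the endpoints of this edge as a basis $c_1,c_2$. Choose $g_1,g_2,g'$ restricting to $(1,0),(0,1),(1,1)$ in this basis.

Otherwise there are at least two summands, all of them Chebyshev. We have $d\ge3$, because the Manhattan and Chebyshev planes are isometric. An edge of a cube spans such a plane, so some flat $L$ is a three-dimensional Manhattan space. Take its standard basis $c_1,c_2,c_3$. Choose $g'$ restricting to $(1,1,1)$, and $g_i$ restricting to this vector with entry $i$ negated.

In both cases, (P3) shows that the coordinate functionals on $L$ are multiples of restrictions of members of $E$. So some $A\in\mathcal H$ makes the basis orthonormal, and some $B\in\mathcal H$ has kernel $L$. By (3), we can take $H^{-1}$ arbitrarily close to $\sum_jc_jc_j^{\top}$. The coefficient of $\varepsilon$ in each gain then tends to 1 in the first case and to 2 in the second. This contradicts group strategy proofness. ⋄

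## 8 Other Mechanisms for One Facility

Most earlier guarantees in higher dimensions concern the coordinate-wise median. Its worst-case ratio in the Euclidean plane is $\sqrt2$, which is best possible for deterministic, anonymous and strategy proof mechanisms (Meir 2019; Goel and Hann-Caruthers 2023). Jia (2026) extends this optimality of the median to higher Euclidean dimensions. Barak (2026) obtains the ratio $4/\pi$ in the plane by rotating the axes at random.

Gravin and Jia (2025) prove that the median 3-approximates the optimal total distance in every $\ell_p$ norm, and Hastings (2026) extends this to other objectives. For Chebyshev distances, the bound of 3 is asymptotically tight for the median as the dimension grows. Theorem 1 shows that none of this loss is required by strategy proofness.

For budgets on the simplex, strategy proofness of the utilitarian rule with suitable tie-breaking is due to Lindner, Nehring, and Puppe (2008), Goel et al. (2019) and Freeman et al. (2021). We claim no novelty for the Manhattan and budget cases of Theorem 2. Minimizers of total tropical distance were studied, without incentives, by Lin and Yoshida (2018).

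Anonymity, Pareto optimality and strategy proofness are in general incompatible for deterministic mechanisms in Euclidean space (Peters, van der Stel, and Storcken 1992). Theorem 7 of Walsh (2020) states a similar impossibility in Manhattan space with four or more agents. That statement does not hold. By Theorem 8 of the same paper, the median minimizes the total Manhattan distance, and so it is Pareto optimal. LexOpt satisfies all three axioms in every space in the first case of Theorem 1.

## 9 Conclusions

We have classified the finite-dimensional normed spaces in which one facility can be located at minimum total distance, for any number of agents, by a strategy proof mechanism. They are the Manhattan sums of Chebyshev, budget and tropical spaces, and one deterministic mechanism works in all of them. Every other norm forces a loss of welfare that survives both randomization and large populations. With group strategy proofness, only Chebyshev spaces avoid such a loss.

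We have not determined the size of this loss for a given norm, or the number of agents at which it first appears. It also remains open to classify the norms that admit anonymous, Pareto optimal and strategy proof mechanisms when minimum total distance is not required.
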